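# A Single-Letter Formula for the Retrocausal Capacity of a Finite-Dimensional Quantum Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the asymptotic rate at which messages can be sent to the past through a noisy postselected closed timelike curve. Ji, Lloyd, and Wilde expressed this rate through the regularized Doeblin information, a limit over unboundedly many channel uses. We remove the regularization for every nonzero completely positive map between finite-dimensional systems. The limit equals the infimum of a two-parameter family of additive quantities, each defined from one copy of the map by complex interpolation. We also determine exactly when the capacity is finite. In that case it can be approximated within any $\Delta\in(0,1)$ by semidefinite programs whose number and size are polynomial in the dimensions, in $1/\Delta$, and in the logarithm of the condition number of the Choi operator on its support. Qubit examples show that the capacity is nonadditive, and that both previously known single-letter bounds can miss it by arbitrarily large amounts.

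***Introduction***—In the postselected model of closed timelike curves (P-CTCs) [1], a system reaches its own past by teleportation conditioned on success. Ji, Lloyd, and Wilde [2] asked how much information a noisy P-CTC can carry, and they solved the one-shot problem exactly. Their asymptotic capacity is the sum of the channel's max-information [3] and the regularization of its Doeblin information [4].

The regularization is needed because the Doeblin information is superadditive, an effect related to the state-exclusion measurements of Pusey, Barrett, and Rudolph [5]. Single-letter expressions were known for measurement channels, certain covariant channels, and erasure channels [2,4]. For general channels, Ref. [2] gives an upper and a lower bound. It leaves open whether a single-letter formula exists and whether the capacity is efficiently computable.

In this paper, we answer both questions. Here "single-letter" means that only one copy of the channel enters the formula. The formula is variational, and it involves an optimization over analytic functions.

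Related progress has recently been made for the regularized relative entropy of two channels. It is computable [6], and it can be approximated in polynomial time in fixed dimensions when the second Choi operator is positive definite [7]. Wang and Yang [8] study the corresponding Rényi divergences by splitting a Stinespring operator into pieces that obey two bounds, a device also used below. Interpolation norms appear in a recent Rényi conditional mutual information [9]. The particular difficulty of the Doeblin information is that it minimizes an exponentially small quantity over maps that must be *exactly* trace preserving and completely positive.

***Retrocausal capacity***—Let $\mathcal N_{A\to B}$ be a nonzero completely positive map between finite-dimensional systems, with Kraus operators $N_k$. It represents a P-CTC whose exit $B$ lies earlier in time than its entrance $A$. The receiver may leave a noiseless quantum memory for the sender. For error $\varepsilon\in(0,1)$, the one-shot classical capacity is [2]
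$$
C^\varepsilon_{\rm retro}(\mathcal N)=\log_2\Big\lfloor \tfrac{\varepsilon}{1-\varepsilon}\,2^{I_{\max}(\mathcal N)+I_{\rm doe}(\mathcal N)}+1\Big\rfloor .
$$
The asymptotic classical and quantum capacities are [2]
$$
C_{\rm retro}(\mathcal N)=2Q_{\rm retro}(\mathcal N)=I_{\max}(\mathcal N)+I^\infty_{\rm doe}(\mathcal N),\qquad 
I^\infty_{\rm doe}(\mathcal N):=\lim_{n\to\infty}\tfrac1n I_{\rm doe}(\mathcal N^{\otimes n}). \tag{1}
$$
The max-information $I_{\max}$ is finite, additive, and given by a semidefinite program (SDP).

To describe $I_{\rm doe}$, consider finite tuples $U=(U_e)_e$ of operators from $B$ to $A$. Write $V^\dagger U:=\sum_eV_e^\dagger U_e$, and set
$$
\|U\|_0^2:=\|U^\dagger U\|,\qquad \|U\|_1^2:=\sum_{e,k}\big|\mathrm{Tr}[N_kU_e]\big|^2, \tag{2}
$$
where $\|\cdot\|$ is the operator norm. Subscripts never denote Schatten norms in this paper. The singlet-fraction form of the Doeblin information [2, Lemma 1] reads
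$$
2^{-I_{\rm doe}(\mathcal N)}=\min\{\|U\|_1^2:\ U^\dagger U=\mathbb 1\}. \tag{3}
$$
The bounds in Ref. [2] are $I_{\rm doe}\le I_{\rm doe}^\infty\le I_\pm$. Here $I_\pm$ is the additive two-sided variant from Ref. [4], written $I_{\text{王}}$ in Ref. [2].

***Interpolated Doeblin informations***—For $0<s<1$, let $\|\cdot\|_s$ be Calderón's interpolation [10,11] of the two seminorms in Eq. (2):
$$
\|U\|_s:=\inf_{f(s)=U}\ \max_{j\in\{0,1\}}\ \operatorname*{ess\,sup}_{y\in\mathbb R}\|f(j+iy)\|_j . \tag{4}
$$
The infimum is over bounded analytic tuple-valued functions on the strip $0<\mathrm{Re}\,z<1$. For $s,t\in[0,1]$, define
$$
\beta_{s,t}(\mathcal N):=\inf\{\|U\|_s\|V\|_t:\ V^\dagger U=\mathbb 1\},\qquad 
I_{s,t}(\mathcal N):=-\frac{2}{s+t}\log_2\beta_{s,t}(\mathcal N), \tag{5}
$$
where the second definition requires $s+t>0$. Every $I_{s,t}$ is additive, and $I_{1,1}=I_\pm$.

***Main result***—For every nonzero completely positive map between finite-dimensional systems,
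$$
\boxed{\;C_{\rm retro}(\mathcal N)=2Q_{\rm retro}(\mathcal N)=I_{\max}(\mathcal N)+\inf_{\substack{s,t\in[0,1]\\ s+t>0}}I_{s,t}(\mathcal N).\;} \tag{6}
$$
This is proved, with an explicit discretization error, as Theorem 1 of the Supplemental Material. We obtain four further conclusions.

First, the capacity is finite if and only if the support of the Choi operator contains $A\otimes|\xi\rangle$ for some nonzero $|\xi\rangle\in B$. Otherwise, finitely many uses already have infinite one-shot capacity. This happens for every amplitude-damping channel short of complete damping.

Second, a finite capacity can be approximated within $\Delta$ by SDPs of polynomial number and size (Theorem 2). The polynomial is in $d_A$, $d_B$, $1/\Delta$, and $\log(\lambda_+/\lambda_-)$, where $\lambda_\pm$ are the extreme nonzero eigenvalues of the Choi operator.

Third, the capacity is nonadditive. Two channels used together must share the parameters $(s,t)$ in Eq. (6). The resulting gain is unbounded even among qubit channels with positive definite Choi operators.

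Fourth, the error and strong-converse exponents at positive rates, which Ref. [2] expresses through $I_{\max}+I^\infty_{\rm doe}$, also acquire single-letter formulas.

***Optimal strategy***—Amplified probabilistic teleportation is optimal at every block length [2]. What remains is to determine how small the cost $\|U\|_1^2$ can be for a channel $U$ from $B^n$ to $A^n$. The converse follows from the additivity of $I_{s,t}$. Achievability takes three steps.

We first cut tensor powers of nearly optimal pairs $(U,V)$ into pieces, and choose $(s,t)$ block by block according to the earlier pieces. This gives a cheap map that is trace preserving but need not be completely positive. We then use a small value of $s$ to obtain a cheap map that is completely positive but only approximately trace preserving. Finally, we use the first map to absorb the defect of the second. If the optimal cost grew faster than Eq. (6) predicts, this combination would bound it by an exponentially small multiple of itself.

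***Discussion***—Equation (6) places the earlier upper bound at one corner of a family of additive bounds, and the family as a whole is tight. Because the last step of the proof is by contradiction, it identifies the optimal rate without giving an efficient circuit that attains it. We also do not know whether $s=t$ always suffices, or whether Eq. (6) reduces to one finite-dimensional optimization. The noisy-memory tradeoff raised in Ref. [2] is not addressed here.

## References

[1] S. Lloyd *et al.*, Phys. Rev. Lett. **106**, 040403 (2011).

[2] K. Ji, S. Lloyd, and M. M. Wilde, *Retrocausal capacity of a quantum channel*, arXiv:2509.08965.

[3] R. König, R. Renner, and C. Schaffner, IEEE Trans. Inf. Theory **55**, 4337 (2009).

[4] I. George, C. Hirche, T. Nuradha, and M. M. Wilde, *Quantum Doeblin coefficients: Interpretations and applications*, arXiv:2503.22823.

[5] M. F. Pusey, J. Barrett, and T. Rudolph, Nat. Phys. **8**, 475 (2012).

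[6] L. Schmitt and D. Sutter, *The regularized channel Rényi divergence is continuous*, arXiv:2609.29885.

[7] Y. Xu and K. Fang, *Finite attainment and efficient computation of regularized quantum channel relative entropy*, arXiv:2611.02425.

[8] J. Wang and Y. Yang, *Continuity of regularized channel Rényi divergences*, arXiv:2609.28635.

[9] *Rényi quantum conditional mutual information*, arXiv:2612.34883.

[10] A. P. Calderón, Studia Math. **24**, 113 (1964).

[11] J. Bergh and J. Löfström, *Interpolation Spaces* (Springer, 1976).

[12] N. Wiener and P. Masani, Acta Math. **98**, 111 (1957).

[13] K. Fan, Proc. Natl. Acad. Sci. USA **39**, 42 (1953).

[14] O. Kouba, J. Funct. Anal. **96**, 38 (1991).

[15] G. Pisier, *Complex interpolation between Hilbert, Banach and operator spaces*, arXiv:0802.0476.

[16] D. Blackwell, Pacific J. Math. **6**, 1 (1956).

[17] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games* (Cambridge, 2006).

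[18] M. Cwikel, Indiana Univ. Math. J. **27**, 1005 (1978).

[19] E. Avni, *The periodic complex method in interpolation spaces*, arXiv:1203.4183.

---

# Supplemental Material

## I. Notation

All systems are finite dimensional, and $\mathcal N$ is a nonzero completely positive map.

Let $\mathbb H$ be the Hilbert–Schmidt space of operators from $B$ to $A$. Operators on $\mathbb H$ act entrywise on tuples, and tuples are padded with zeros when necessary. Write $\langle V,U\rangle:=\mathrm{Tr}[V^\dagger U]$ and $|U|^2:=\langle U,U\rangle$. The tensor product of tuples is $(U_e\otimes V_{e'})_{e,e'}$, and its seminorms refer to the tensor product of the maps. Both seminorms in Eq. (2) are multiplicative under tensor products. Their squares are subadditive under concatenation of tuples.

Define $J\ge0$ on $\mathbb H$ by $\langle U,JU\rangle=\|U\|_1^2$. For an operator $X$ on $B$, let $\widehat X$ denote right multiplication by $X$ on $\mathbb H$. Under the identification $|a\rangle\langle b|\mapsto|a\rangle|b\rangle$, the operators $J$ and $\widehat X$ are the transposes of the Choi operator $\sum_{a,a'}|a\rangle\langle a'|\otimes\mathcal N(|a\rangle\langle a'|)$ and of $\mathbb 1\otimes X$. In this notation,
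$$
2^{-I_\pm(\mathcal N)}=\max\{\mathrm{Tr}X:\ X=X^\dagger,\ -J\le\widehat X\le J\}.
$$

Let $\lambda_+$ and $\lambda_-$ be the largest and smallest nonzero eigenvalues of $J$, and set
$$
\Lambda:=2+\ln(d_B\lambda_+/\lambda_-).
$$
Let $\mathbb K:=\ker J$, and let $\Pi$ be the projector onto $B_0:=\bigcap_{K\in\mathbb K}\ker K$. A vector $|\xi\rangle$ lies in $B_0$ exactly when $|a\rangle\langle\xi|\perp\mathbb K$ for all $|a\rangle\in A$. Equivalently, the support of the Choi operator contains $A\otimes|\xi\rangle$. In particular,
$$
0\le\lambda_-\widehat\Pi\le J. \tag{S1}
$$

For $F\ge0$ on $B^n$, define
$$
\alpha(F):=\min\{\|U\|_1^2:\ U^\dagger U=F\},\qquad a_n:=\alpha(\mathbb 1_{B^n})=2^{-I_{\rm doe}(\mathcal N^{\otimes n})}.
$$
The function $\alpha$ is positively homogeneous, subadditive, submultiplicative under tensor products, and invariant under permutations of the copies. By SDP duality for Eq. (3), as in Ref. [4, Proposition 3], there is a Hermitian $X_n$ with $\widehat X_n\le J^{\otimes n}$ and $\mathrm{Tr}X_n=a_n$. It satisfies
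$$
\mathrm{Tr}[X_nF]\le\alpha(F)\qquad\text{for all }F\ge0. \tag{S2}
$$

## II. Interpolated Doeblin informations

### A. Interpolation seminorms

Let $\partial_j$ be the line $\mathrm{Re}\,z=j$. For $0<s<1$, let $\mu_s$ be the harmonic measure of the strip at $s$, which is a probability measure on $\partial_0\cup\partial_1$. Statements about boundary values hold almost everywhere. We use the following standard results, the first three transferred conformally from the disc.

- A bounded analytic $f$ has boundary values, satisfies $f(s)=\int f\,d\mu_s$, and obeys the three-lines inequality.
- Let $w$ be a measurable function on the boundary, bounded above and below by positive constants. Then $w=|h|$ for a bounded analytic $h$ with $\ln|h(s)|=\int\ln w\,d\mu_s$.
- (Wiener–Masani [12].) Let $w$ be a measurable matrix function on the boundary, bounded above and below by positive multiples of $\mathbb 1$. Then $w=P^\dagger P$ for some $P$ such that $P$ and $P^{-1}$ are bounded and analytic.
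- (Minimax [13].) Let $\Phi(x,y)$ be real valued and convex in $x$ on a convex set. Let it be affine and continuous in $y$ on a compact convex set. Then $\inf_x\max_y\Phi=\max_y\inf_x\Phi$.

Applying Eq. (4) to the functions $e^{k(z-s)}U$ and to tensor products of functions gives
$$
\|U\|_s\le\|U\|_0^{1-s}\|U\|_1^s,\qquad \|U\otimes V\|_s\le\|U\|_s\|V\|_s. \tag{S3}
$$
Likewise, a linear map with bounds $c_0,c_1$ for the endpoint seminorms has bound $c_0^{1-s}c_1^s$ for $\|\cdot\|_s$. By vertical translation, if $\|f\|_j\le u$ on $\partial_j$ for both $j$, then $\|f(z)\|_{\mathrm{Re}\,z}\le u$ throughout the strip.

Replacing $\mathcal N$ by $c\mathcal N$ multiplies $\|\cdot\|_s$ by $c^{s/2}$. It therefore shifts $I_{s,t}$, $I_{\rm doe}$, and $I^\infty_{\rm doe}$ by $-\log_2c$. It shifts $I_{\max}$ by $+\log_2c$ and leaves $\Lambda$ unchanged.

### B. Duality and additivity

Let $\mathscr P$ be the set of bounded analytic functions $P$ on the strip, with values in the linear maps from $\mathbb H$ to some finite-dimensional Hilbert space, such that
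$$
|P(z)U|\le\|U\|_j\qquad\text{for all tuples }U\text{ and }z\in\partial_j .
$$
On $\partial_1$ this means $P^\dagger P\le J$. On $\partial_0$ it means $P(z)^\dagger P(z)\le\widehat\sigma$ for some state $\sigma$ depending on $z$. The latter follows from $\|U\|_0^2=\max_\sigma\langle U,\widehat\sigma U\rangle$ and minimax over $\sigma$ and the normalized Gram operators $\sum_e|U_e\rangle\langle U_e|$. The maximum principle, applied to $Pf$, gives
$$
|P(z)U|\le\|U\|_{\mathrm{Re}\,z}\qquad(0<\mathrm{Re}\,z<1). \tag{S4}
$$

For $0<s<1$, let $\mathscr B_s$ be the closure of $\{P(s)^\dagger P(s):P\in\mathscr P\}$. Set $\mathscr B_0:=\{\widehat\sigma:\sigma\text{ a state}\}$ and $\mathscr B_1:=\{J\}$. These sets are compact. They are convex, as one sees by stacking $\sqrt\lambda P$ and $\sqrt{1-\lambda}P'$. The operator form of the boundary conditions is preserved by tensor products, so
$$
\rho\in\mathscr B_s(\mathcal N),\quad \rho'\in\mathscr B_s(\mathcal N')\quad\Longrightarrow\quad\rho\otimes\rho'\in\mathscr B_s(\mathcal N\otimes\mathcal N'). \tag{S5}
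$$

The next lemma uses a factorization technique from interpolation theory [14,15].

**Lemma 1 (Norming sets).** *For every $s\in[0,1]$ and every tuple $U$,*
$$
\|U\|_s^2=\max_{\rho\in\mathscr B_s}\langle U,\rho U\rangle .
$$

*Proof.* The endpoint cases are immediate. Let $0<s<1$. Equation (S4) gives "$\ge$".

Let $f$ be bounded and analytic with $f(s)=U$, and let $\eta>0$. Choose a scalar $h$ as in Sec. II A with $|h(z)|=(\|f(z)\|_{\mathrm{Re}\,z}+\eta)^{-1}$ on the boundary. Using $hf/h(s)$ in Eq. (4) gives
$$
\|U\|_s\le\exp\int\ln\big(\|f(z)\|_{\mathrm{Re}\,z}+\eta\big)\,d\mu_s .
$$
By Jensen's inequality and $\eta\to0$,
$$
\|U\|_s^2\le\int\|f(z)\|_{\mathrm{Re}\,z}^2\,d\mu_s=\max_\sigma\int\langle f,w_\sigma f\rangle\,d\mu_s .
$$
Here $\sigma$ ranges over measurable state-valued functions on $\partial_0$, and $w_\sigma$ equals $\widehat{\sigma(z)}$ on $\partial_0$ and $J$ on $\partial_1$. These functions $\sigma$ form a weak-\* compact convex subset of $L^\infty$. By minimax, a single $\sigma$ satisfies $\|U\|_s^2\le\int\langle f,w_\sigma f\rangle d\mu_s$ for every such $f$.

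Factor $w_\sigma+\eta\mathbb 1=P_\eta^\dagger P_\eta$ by the Wiener–Masani theorem, and take $f(z)=P_\eta(z)^{-1}P_\eta(s)U$. This yields $\|U\|_s\le|P_\eta(s)U|$.

Along a sequence $\eta\to0$, the uniformly bounded functions $P_\eta$ converge weakly in the Hardy space $H^2(\mu_s)$ to some $P$. For each $\eta'>0$, the condition $P^\dagger P\le w_\sigma+\eta'\mathbb 1$ defines a closed convex set, so it passes to the limit. Hence $P\in\mathscr P$. Evaluation at $s$ is weakly continuous, so $\|U\|_s\le|P(s)U|$. ∎

**Lemma 2 (Dual formula and additivity).** *For $s,t\in[0,1]$,*
$$
\beta_{s,t}(\mathcal N)=\max\left\{\mathrm{Re}\,\mathrm{Tr}X:\ \begin{pmatrix}\rho&\widehat X^\dagger\\ \widehat X&\rho'\end{pmatrix}\ge0,\ \rho\in\mathscr B_s,\ \rho'\in\mathscr B_t\right\}, \tag{S6}
$$
*where $X$ need not be Hermitian. Moreover, $\beta_{s,t}(\mathcal N\otimes\mathcal N')=\beta_{s,t}(\mathcal N)\beta_{s,t}(\mathcal N')$, and $I_{1,1}=I_\pm$.*

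*Proof.* By rescaling $U$ and $V$ inversely and using Lemma 1,
$$
\beta_{s,t}=\inf_{V^\dagger U=\mathbb 1}\ \max_{\rho,\rho'}\ \tfrac12\big(\langle U,\rho U\rangle+\langle V,\rho'V\rangle\big).
$$
The constraint and the expression being maximized are affine in the Gram operator $\sum_e|U_e\oplus V_e\rangle\langle U_e\oplus V_e|$. This can be any positive semidefinite operator on $\mathbb H\oplus\mathbb H$, so minimax lets us exchange the two optimizations.

For fixed $\rho,\rho'$, the infimum is an SDP. It is strictly feasible, because adding $\mathbb 1$ to the Gram operator preserves the constraint. Dualizing with the Lagrange term $\mathrm{Re}(\mathrm{Tr}X-\langle V,\widehat XU\rangle)$ gives Eq. (S6), up to an irrelevant sign of the off-diagonal blocks.

Submultiplicativity follows from Eq. (S3). For supermultiplicativity, take optimizers of Eq. (S6) for both maps. Their traces are real, since the phase of $X$ is free. The block matrix formed from their tensor products is a principal submatrix of the tensor product of the two block matrices. It is therefore feasible by Eq. (S5).

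When $s=t=1$, one may replace $X$ by its Hermitian part. The constraint then becomes $-J\le\widehat X\le J$. ∎

## III. Retrocausal capacity

For a positive integer $g$, let $I^{(g)}(\mathcal N)$ be the minimum of $I_{s,t}(\mathcal N)$ over $s,t\in\{0,1/g,\dots,1\}$ with $s+t>0$.

**Theorem 1 (Single-letter retrocausal capacity).** *For every nonzero completely positive map $\mathcal N$ between finite-dimensional systems,*
$$
I^\infty_{\rm doe}(\mathcal N)=\inf_{\substack{s,t\in[0,1]\\ s+t>0}}I_{s,t}(\mathcal N),
$$
*and hence Eq. (6) holds. If $\Pi=0$, then $I_{\rm doe}(\mathcal N^{\otimes r})=\infty$ for some finite $r$. If $\Pi\ne0$, then $I^\infty_{\rm doe}(\mathcal N)$ is finite, and for every integer $g\ge8\Lambda$,*
$$
0\le I^{(g)}(\mathcal N)-I^\infty_{\rm doe}(\mathcal N)\le44\,(\Lambda^4/g)^{1/3}. \tag{S7}
$$

We prove the converse bound first, then treat infinite capacity, and then prove achievability.

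### A. Converse bound

**Proposition 1 (Converse bound).** *For all $s,t\in[0,1]$ with $s+t>0$, we have $I_{\rm doe}(\mathcal N)\le I^\infty_{\rm doe}(\mathcal N)\le I_{s,t}(\mathcal N)$.*

*Proof.* The first inequality is $a_n\le a_1^n$. For the second, let $U$ attain $a_n$, and take $V=U$ in Eq. (5). Since $\|U\|_0=1$, Lemma 2 and Eq. (S3) give
$$
\beta_{s,t}(\mathcal N)^n=\beta_{s,t}(\mathcal N^{\otimes n})\le a_n^{(s+t)/2}.
$$
Take logarithms, divide by $n$, and let $n\to\infty$. ∎

### B. Infinite capacity

The following lemma extends the finite-block exclusion phenomenon of Ref. [5] to completely positive maps.

**Lemma 3 (Exact exclusion).** *There is an integer $r\ge1$ with $\alpha((\mathbb 1-\Pi)^{\otimes r})=0$.*

*Proof.* We may assume that $B_1:=B_0^\perp$ is nonzero. In this proof, identities refer to tensor powers of $B_1$. Call $F\ge0$ *free* if $\alpha(F)=0$. The free operators form a convex cone, and the tensor product of a free operator with a positive semidefinite one is free.

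Let $Z=(Z_e)_e$ be a basis of $\mathbb K$. Its elements vanish on $B_0$ and have no common kernel in $B_1$. After scaling, $M:=Z^\dagger Z$ is therefore free and satisfies $0<M\le\mathbb 1$ on $B_1$.

Put $\mathbb H_1:=\{K\in\mathbb H:K\Pi=0\}$ and
$$
\mathbb K_2:=\mathbb K\otimes\mathbb H_1+\mathbb H_1\otimes\mathbb K\subseteq\ker J^{\otimes2}.
$$
Consider the linear map $\Theta:|K\rangle\langle K'|\mapsto K'^\dagger K$ from operators on $\mathbb K_2$ to operators on $B_1^{\otimes2}$. It preserves adjoints and sends positive semidefinite operators to free operators.

The range of $\Theta$ contains $H'^\dagger Z_e\otimes Z_{e'}^\dagger H$ for all $H,H'\in\mathbb H_1$. Every operator $Y$ on $B_1$ can be written as
$$
Y=\sum_e(YM^{-1}Z_e^\dagger)Z_e=\sum_eZ_e^\dagger(Z_eM^{-1}Y).
$$
Hence $\Theta$ is onto, and its restriction to Hermitian operators is an open map. The image $F_0$ of a small positive multiple of the identity is thus an interior point of the free cone, with $F_0\le\mathbb 1$.

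Let $R:=\mathbb 1-M$, and take a spectral decomposition $R^{\otimes n}=\sum_i\lambda_i|i\rangle\langle i|$. Then
$$
\mathbb 1^{\otimes(n+2)}=(\mathbb 1-F_0)\otimes(\mathbb 1-R^{\otimes n})+\sum_i\big[F_0+\lambda_i(\mathbb 1-F_0)\big]\otimes|i\rangle\langle i| .
$$
The first term is free, because every term in the expansion of $(M+R)^{\otimes n}-R^{\otimes n}$ contains a factor $M$. Since $0\le\lambda_i\le\|R\|^n\to0$, every bracket is free for large $n$. ∎

If $\Pi=0$, Lemma 3 gives $a_r=0$. Then $I^\infty_{\rm doe}=\infty$, and every $I_{s,t}$ is infinite by Proposition 1. If $\Pi\neq0$, Eq. (S1) gives $\beta_{1,1}\ge\lambda_-$, so $I^\infty_{\rm doe}$ is finite.

### C. Achievability

**Proposition 2 (Achievability).** *If $\Pi\ne0$ and $g\ge8\Lambda$, then $I^\infty_{\rm doe}(\mathcal N)\ge I^{(g)}(\mathcal N)-44(\Lambda^4/g)^{1/3}$.*

For the rest of this subsection, assume these hypotheses and rescale $\mathcal N$ so that $I^{(g)}(\mathcal N)=0$. Then
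$$
\beta_{s,t}\le1\qquad\text{for all }s,t\in\{0,1/g,\dots,1\}, \tag{S8}
$$
the case $s=t=0$ being trivial. In particular $\lambda_-\le\beta_{1,1}\le1$, so $d_B\lambda_+\le e^\Lambda$. On $n$ copies, $\|U\|_1^2\le\lambda_+^n|U|^2\le(d_B\lambda_+)^n\|U\|_0^2$. It follows that
$$
\|U\|_1\le e^{n\Lambda}\|U\|_0,\qquad\alpha(F)\le e^{2n\Lambda}\|F\|. \tag{S9}
$$

We begin with a form of the fundamental lemma of interpolation theory [11].

**Lemma 4 (Splitting).** *Suppose that $\|U\|_s<u$.*

*(a) If $0<s<1$, then for every $m\ge1$ and $k\in\mathbb R$ we can write $U^{\otimes m}=H_k+L_k$ with*
$$
\|H_k\|_0\le u^me^{-sk},\qquad\|L_k\|_1\le u^me^{(1-s)k}.
$$

*(b) If $0\le s\le1$, then every sufficiently large integer $b$ has the following property. For every $m\ge1$, the tuple $U^{\otimes m}$ is a sum of at most $2bm$ pieces $U'$, each with a label $k\in[-bm,\Lambda m]$ such that*
$$
\|U'\|_j\le4u^me^{(j-s)k}\qquad(j=0,1). \tag{S10}
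$$

*Proof.* (a) Choose $f$ in Eq. (4) with boundary bound $u$. Let $H_k$ and $L_k$ be the integrals of $e^{k(z-s)}f(z)^{\otimes m}$ against $\mu_s$ over $\partial_0$ and $\partial_1$, respectively.

(b) For $s=0$, use one piece with label $bm$. For $s=1$, use one piece with label $-bm$. For $0<s<1$, take $b$ large enough that $\|U\|_0\le ue^{sb}$ and $\|U\|_1\le ue^{(1-s)b}$. The bounds in (a) then remain valid if we reset
$$
(H_{-bm},L_{-bm}):=(U^{\otimes m},0),\qquad(H_{bm},L_{bm}):=(0,U^{\otimes m}).
$$
The pieces $L_k-L_{k-1}=H_{k-1}-H_k$, for integers $-bm<k\le bm$, sum to $U^{\otimes m}$. They satisfy Eq. (S10) because $1+e<4$.

Finally, replace every label exceeding $\Lambda m$ by $\Lambda m$. This only weakens the bound for $j=0$. The new bound for $j=1$ follows from that for $j=0$ and Eq. (S9). ∎

The next lemma combines all the grid points. Its selection rule is the exponential-weights rule for two experts [17], used in the manner of Blackwell approachability [16].

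**Lemma 5 (Exact signed decomposition).** *There are an integer $q\ge1$, a number $\gamma>0$, and operators $M_\pm\ge0$ on $B^q$ such that*
$$
M_+-M_-=\mathbb 1,\qquad\|M_\pm\|\le\gamma,\qquad\alpha(M_\pm)\le\gamma,\qquad2\gamma\le e^{3\Lambda q/g}.
$$

*Proof.* Put $u:=e^{\Lambda/(4g)}$. By Eq. (S8), for each grid point $(s,t)$ we can fix a pair $(U,V)$ with $V^\dagger U=\mathbb 1$, $\|U\|_s<u$, and $\|V\|_t<u$. Choose one $b\ge\Lambda$ for which Lemma 4(b) applies to these finitely many tuples. For each grid point, the pieces of $U^{\otimes m}$ and $V^{\otimes m}$ satisfy
$$
\sum_{U',V'}V'^\dagger U'=\mathbb 1_{B^m}. \tag{S11}
$$

Set $h:=bm^{3/2}$ and $\phi(x):=h\ln(1+e^{x/h})$. Then $\phi(x)\ge\max\{0,x\}$, $0<\phi'<1$, and $\phi''\le1/(4h)$.

Build a tree of depth $m$, starting from $x_0=y_0=0$. At step $i$, select the grid point
$$
s_i:=\lfloor g\phi'(x_{i-1})\rfloor/g,\qquad t_i:=\lfloor g\phi'(y_{i-1})\rfloor/g .
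$$
Branch over all pairs of pieces $(U_i',V_i')$ belonging to this point. If their labels are $k_i$ and $l_i$, set $x_i:=x_{i-1}+k_i$ and $y_i:=y_{i-1}+l_i$.

Each leaf $\omega$ gives tuples $U_\omega:=\bigotimes_iU'_i$ and $V_\omega:=\bigotimes_iV'_i$ on $q:=m^2$ copies. Applying Eq. (S11) from the last step back to the first gives $\sum_\omega V_\omega^\dagger U_\omega=\mathbb 1$.

Along every path, $0\le\phi'(x_{i-1})-s_i<1/g$, $k_i\le\Lambda m$, and $|k_i|\le bm$. Taylor's theorem therefore gives
$$
\phi(x_i)-\phi(x_{i-1})\le s_ik_i+\frac{\Lambda m}{g}+\frac{b^2m^2}{8h}.
$$
Sum over $i$, and note that $\phi(0)+b^2m^3/(8h)=h(\ln2+\tfrac18)<h$. For $j\in\{0,1\}$, we obtain
$$
\sum_i(j-s_i)k_i\le\phi(x_m)-\sum_is_ik_i\le\Lambda q/g+h .
$$
By Eq. (S10), $\|U_\omega\|_j\le4^mu^qe^{\Lambda q/g+h}$. The same bound holds for $V_\omega$.

There are at most $(2bm)^{2m}$ leaves. Concatenating over them gives tuples $\mathbf U,\mathbf V$ with $\mathbf V^\dagger\mathbf U=\mathbb 1$ and
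$$
\|\mathbf U\|_j^2,\ \|\mathbf V\|_j^2\ \le\ \gamma:=(8bm)^{2m}e^{2h}e^{5\Lambda q/(2g)}\qquad(j=0,1).
$$
The first two factors are $e^{o(q)}$, so $2\gamma\le e^{3\Lambda q/g}$ for large $m$. The operators $M_\pm:=\frac14(\mathbf U\pm\mathbf V)^\dagger(\mathbf U\pm\mathbf V)$ have the stated properties. ∎

**Lemma 6 (Approximate positive decomposition).** *Let $s$ be a multiple of $1/g$ with $0<s<1/\Lambda$, and put $\delta:=6s\Lambda^2$. There are operators $G_p\ge0$ on $B^p$ such that, as $p\to\infty$,*
$$
\alpha(G_p)\le e^{4\delta p+o(p)},\qquad\|\mathbb 1-G_p\|\le e^{-\delta sp+o(p)}.
$$

*Proof.* We first construct a tuple $W$ on one copy with
$$
W^\dagger W=\Pi,\qquad\|W\|_s<e^{\delta s}. \tag{S12}
$$
Fix $u>1$. Since $\beta_{s,0}\le1$, there are tuples $T,V$ with $V^\dagger T=\mathbb 1$, $\|V\|_0=1$, and $\|T\|_s<u$. Viewing tuples as column operators, we have $T^\dagger T\ge T^\dagger VV^\dagger T=\mathbb 1$. Choose $f$ in Eq. (4) with $f(s)=T$ and boundary bound $u$.

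Let $R:=(\Pi T^\dagger T\Pi)^{-1/2}$ on $B_0$, extended by zero on $B_0^\perp$. Then $0\le R\le\mathbb 1$, and $W:=TR$ satisfies $W^\dagger W=\Pi$. Define
$$
Q:=s(\mathbb 1-R)(\mathbb 1+R)^{-1},\qquad R(z):=(z-Q)(z+Q)^{-1},\qquad Y(z):=R(z)-\frac{z-s}{z+s}\mathbb 1 .
$$
We have $0\le Q\le s\mathbb 1$. The function $R(z)$ is analytic and contractive for $\mathrm{Re}\,z>0$, and $R(s)=R$. Since $Q=s\mathbb 1$ on $B_0^\perp$, we have $Y(z)=\Pi Y(z)$. Moreover,
$$
\|Y(z)\|\le\max_{0\le x\le s}\left|\frac{2z(s-x)}{(z+x)(z+s)}\right|\le\frac{2s}{|z|}.
$$

For any operator $Y$ on $B$, the map $U\mapsto U\Pi Y$ has bound $\|Y\|$ for $\|\cdot\|_0$. By Eq. (S1),
$$
\|U\Pi Y\|_1\le\sqrt{\lambda_+}\,\|Y\|\,|U\Pi|\le e^\Lambda\|Y\|\,\|U\|_1 .
$$
At $\theta:=1/\Lambda$, the map therefore has bound $e\|Y\|$. Consequently,
$$
\|f(z)R(z)\|_0\le u\quad(\mathrm{Re}\,z=0),\qquad\|f(z)R(z)\|_\theta\le u(1+2es\Lambda)\quad(\mathrm{Re}\,z=\theta).
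$$
For $P\in\mathscr P$, apply the three-lines inequality to $P(z)[f(z)R(z)]$ on $0<\mathrm{Re}\,z<\theta$. Together with Eq. (S4) and Lemma 1, this gives
$$
\|W\|_s\le u(1+2es\Lambda)^{s\Lambda}\le u\exp(2es^2\Lambda^2).
$$
Since $2e<6$, Eq. (S12) follows when $u$ is close enough to $1$.

Now apply Lemma 4(a) to $W$, with bound $e^{\delta s}$ and $k=2\delta m$. We get $W^{\otimes m}=H+L$ with $\|H\|_0\le e^{-\delta sm}$ and $\|L\|_1\le e^{2\delta m}$. The operator $E_m:=L^\dagger L$ satisfies
$$
\alpha(E_m)\le e^{4\delta m},\qquad\|E_m-\Pi^{\otimes m}\|\le3e^{-\delta sm}. \tag{S13}
$$

Take $r$ from Lemma 3. For $p\ge r$, expand
$$
\mathbb 1_{B^p}=\sum_{S\subseteq\{1,\dots,p\}}(\mathbb 1-\Pi)^{\otimes S}\otimes\Pi^{\otimes S^c}.
$$
Define $G_p$ by replacing $\Pi^{\otimes S^c}$ with $E_{p-|S|}$ in each term with $|S|<r$. The unchanged terms have $\alpha=0$ by Lemma 3. Only polynomially many terms are changed, so Eqs. (S9) and (S13) give both bounds. ∎

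*Proof of Proposition 2.* Put $s_0:=(g\Lambda^2)^{-1/3}$. Since $g\ge8\Lambda$, we have $s_0\le1/(2\Lambda)$ and $1/g\le s_0/4$. Hence there is a multiple $s$ of $1/g$ in $[s_0,5s_0/4]$, and Lemma 6 applies to it.

Let $c:=\lim_n\frac1n\ln a_n=-I^\infty_{\rm doe}(\mathcal N)\ln2$. It suffices to prove $c\le4\delta$, because $4\delta\le30(\Lambda^4/g)^{1/3}$ and $30/\ln2<44$. Suppose instead that $c>4\delta$. Since $c>0$, we have $\max_{k\le n}a_k=e^{cn+o(n)}$.

Fix $q,\gamma,M_\pm$ from Lemma 5. Let $m\to\infty$, and set
$$
p:=\lfloor2\delta mq/\Lambda\rfloor,\qquad n:=mq+p,\qquad D:=\mathbb 1-G_p .
$$
Then
$$
a_n=\mathrm{Tr}X_n=\mathrm{Tr}\big[X_n(\mathbb 1\otimes G_p)\big]+\mathrm{Tr}\big[X_n\big((M_+-M_-)^{\otimes m}\otimes D\big)\big]. \tag{S14}
$$
By Eq. (S2), the first term is at most $a_{mq}\,\alpha(G_p)\le e^{cn-(c-4\delta)p+o(n)}$.

For the second term, we may assume $D\ne0$. Expand the tensor power and split $D$ into its positive and negative parts. This produces $2^{m+1}$ terms of the form $\pm\gamma^m\|D\|\,\mathrm{Tr}[X_nF]$, where
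$$
F=F_1\otimes\dots\otimes F_{m+1},\qquad0\le F_i\le\mathbb 1\ \text{ for all }i,\qquad\alpha(F_i)\le1\ \text{ for }i\le m.
$$
Equations (S2) and (S9) give $\mathrm{Tr}[X_nF]\le e^{2\Lambda p}\le e^{4\delta mq}\le e^{cn}$. For a lower bound, use the telescoping identity
$$
\mathbb 1-F=\sum_{i=1}^{m+1}F_1\otimes\dots\otimes F_{i-1}\otimes(\mathbb 1-F_i)\otimes\mathbb 1 .
$$
Every summand is positive semidefinite, and $\mathrm{Tr}X_n\ge0$. Therefore
$$
-\mathrm{Tr}[X_nF]\le\mathrm{Tr}[X_n(\mathbb 1-F)]\le\sum_{i=1}^me^{2\Lambda q}a_{n-iq}+e^{2\Lambda p}\le e^{cn+o(n)},
$$
uniformly in $F$. Substituting into Eq. (S14) and using Lemmas 5 and 6 yields
$$
a_n\le e^{cn+o(n)}\left[e^{-(c-4\delta)p}+e^{3\Lambda mq/g-\delta sp}\right].
$$
Here $p$ grows linearly with $n$, and
$$
\delta sp=72s^3\Lambda^3mq-O(1)\ge72\Lambda mq/g-O(1).
$$
The bracket thus decays exponentially in $n$. This contradicts $a_n=e^{cn+o(n)}$. ∎

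Theorem 1 now follows from Propositions 1 and 2, Sec. III B, and Eq. (1).

## IV. Efficient computability

**Theorem 2 (Approximation by SDPs).** *Let $\mathcal N$ be a nonzero completely positive map between finite-dimensional systems with $\Pi\ne0$, and let $\Delta\in(0,1)$. Then $C_{\rm retro}(\mathcal N)$ is determined within $\Delta$ by the values of explicit SDPs whose number and size are polynomial in $d_A$, $d_B$, $\Lambda$, and $1/\Delta$.*

Replacing functions on the strip by periodic ones is a known technique [18], and the loss vanishes as the period grows [19]. We need a quantitative version.

*Proof.* Rescale so that $\lambda_-=1$. Take $g:=\lceil(88/\Delta)^3\Lambda^4\rceil$, so that the error in Eq. (S7) is at most $\Delta/2$. The sets $\mathscr B_0$ and $\mathscr B_1$ already have semidefinite descriptions. Fix $s\in[1/g,1-1/g]$ and $\eta\in(0,1/2)$.

Every $P\in\mathscr P$ vanishes on $\mathbb K$, by Eqs. (S3) and (S4). For linear maps $K$ on $\mathbb H$ that vanish on $\mathbb K$, define the norms $\nu_j(K):=\sup\{|KU|:\|U\|_j\le1\}$. They satisfy
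$$
\nu_1\le\nu_0\le e^\Lambda\nu_1.
$$
The first inequality holds because $\|U\|_0\le|U|\le\|U\|_1$ when the entries of $U$ lie in $\mathbb K^\perp$. The second holds because $\|U\|_1\le e^\Lambda\|U\|_0$.

*Periodization.* Let $\varphi(z):=[\sinh(\eta z/2)/(\eta z/2)]^2$. We use the classical identity
$$
\sum_{n\in\mathbb Z}\frac{\sinh^2x+\sin^2y}{x^2+(y+\pi n)^2}=\frac{\sinh2x}{2x}.
$$
It shows that $\sum_n|\varphi(z+2\pi in/\eta)|\le(\sinh\eta)/\eta\le1+\eta$ for $|\mathrm{Re}\,z|\le1$. Given $P\in\mathscr P$, set
$$
\widetilde P(z):=\sum_{n\in\mathbb Z}P(z+2\pi in/\eta)\,\varphi(z-s+2\pi in/\eta)=\sum_{k\in\mathbb Z}P_ke^{k\eta z},
$$
where the second sum is the Fourier expansion. Then $\widetilde P(s)=P(s)$, and $\nu_j(\widetilde P)\le1+\eta$ on $\partial_j$. Computing the coefficients on each boundary gives $\nu_j(P_k)\le2e^{-jk\eta}$. Hence
$$
\nu_j(P_ke^{k\eta s})\le2e^{\Lambda-|k|\eta/g}\qquad(j=0,1). \tag{S15}
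$$

*Truncation.* Put $L_0:=\lceil(g/\eta)(\Lambda+\ln(4g/\eta^2))\rceil$ and $L:=L_0(1+\lceil2/\eta\rceil)$. Multiply each $P_k$ by
$$
\frac{(L-|k|)_+-(L_0-|k|)_+}{L-L_0}.
$$
This is convolution with a de la Vallée Poussin kernel of $L^1$ norm at most $(L+L_0)/(L-L_0)\le1+\eta$. The multiplier lies in $[0,1]$ and equals $1$ for $|k|\le L_0$. By Eq. (S15), the value at $s$ changes by at most $\eta$ in both norms.

Add a constant to restore that value. The result has the form $\sum_{|k|\le L}P'_ke^{k\eta z}$ and equals $P(s)$ at $s$. Its boundary norms are at most $(1+\eta)^2+\eta\le1+4\eta$.

*Sampling.* On each boundary, take $\lceil\pi L/\eta\rceil$ equally spaced points per period. Consider the functions $P'=\sum_{|k|\le L}P'_ke^{k\eta z}$ that vanish on $\mathbb K$ and satisfy $\nu_j(P')\le1$ at the chosen points of $\partial_j$. Let $\widetilde{\mathscr B}_s$ be the set of the resulting operators $P'(s)^\dagger P'(s)$.

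Bernstein's inequality bounds the derivative of a trigonometric polynomial of degree $L$ by $L$ times its supremum, in any norm. It implies $\nu_j(P')\le(1-\eta)^{-1}$ on all of $\partial_j$.

The operator $P'(z)^\dagger P'(z)$ is linear in the Gram matrix $(P_k'^\dagger P_l')_{k,l}$. This is an arbitrary positive semidefinite operator on $2L+1$ copies of $\mathbb K^\perp$. Each sampled constraint has the form $P'^\dagger P'\le J$ or $P'^\dagger P'\le\widehat\sigma$, with one state variable $\sigma$ per point. Thus $\widetilde{\mathscr B}_s$ is compact, has a semidefinite description, and satisfies
$$
(1-\eta)^2\,\widetilde{\mathscr B}_s\subseteq\mathscr B_s\subseteq(1+4\eta)^2\,\widetilde{\mathscr B}_s .
$$

Substituting these sets into Eq. (S6) gives an SDP whose value is within a factor $1+O(\eta)$ of $\beta_{s,t}$. It determines $I_{s,t}$ within $O(g\eta)$ at each grid point, with an absolute implied constant. Take $\eta$ to be a sufficiently small constant multiple of $\Delta/g$. There are fewer than $(g+1)^2$ such programs, each of polynomial size. One further SDP gives $I_{\max}$. ∎

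## V. Examples

### A. Amplitude-damping channels

The condition $\Pi\ne0$ says that, for some nonzero $|\xi\rangle$, the span of the Kraus operators contains the $d_A$-dimensional space $\{|\xi\rangle\langle a|:|a\rangle\in A\}$. For a channel with at most $d_A$ Kraus operators, the two spaces must then coincide. Such a channel therefore has infinite retrocausal capacity unless it replaces every input by one fixed pure state.

In particular, the amplitude-damping channel has infinite classical and quantum retrocausal capacity for every damping parameter below $1$. For nonzero damping, Ref. [2] gave a finite achievable rate.

### B. Noisy state-preparation channels

**Proposition 3 (Unbounded gaps).** *For every $\ell\ge6$, there are qubit channels $\mathcal M,\mathcal M'$ with positive definite Choi operators such that*
$$
C_{\rm retro}(\mathcal M\otimes\mathcal M')-C_{\rm retro}(\mathcal M)-C_{\rm retro}(\mathcal M')\ge\ell/6-3,
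$$
$$
I_\pm(\mathcal M)-I^\infty_{\rm doe}(\mathcal M)\ge\ell/6-3 .
$$
*Moreover, $I^\infty_{\rm doe}(\mathcal M)-I_{\rm doe}(\mathcal M)\to\infty$ as $\ell\to\infty$.*

*Proof.* We use noisy versions of the preparations in Ref. [5]. For $0<\vartheta<\pi/4$ and $\tau:=2^{-\ell}$, let
$$
|\psi\rangle:=\cos\vartheta|0\rangle+\sin\vartheta|1\rangle,\qquad|\psi^\perp\rangle:=-\sin\vartheta|0\rangle+\cos\vartheta|1\rangle .
$$
Let $\mathcal M_\vartheta$ measure its input in the computational basis and, on outcome $x$, output
$$
\omega_x:=Z^x\big(|\psi\rangle\langle\psi|+\tau|\psi^\perp\rangle\langle\psi^\perp|\big)Z^x,
$$
where $Z$ is the Pauli operator. This map is $1+\tau$ times a channel, and $J=\omega_0\oplus\omega_1$. The claimed differences are invariant under rescaling, so we omit the normalization.

*Upper bounds.* The function $P(z)=2^{(z-1)/2}J^{z/2}$ lies in $\mathscr P$. Hence $\rho:=2^{s-1}J^s\in\mathscr B_s$ for $0<s\le1$. The operator $X:=\mathrm{diag}(\cos^2\vartheta,-\sin^2\vartheta)/\cos2\vartheta$ has unit trace and commutes with $Z$. In the basis $(\psi,\psi^\perp)$,
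$$
X=\begin{pmatrix}1&-k\\-k&0\end{pmatrix},\qquad k:=\tfrac12\tan2\vartheta .
$$
Thus $\|\rho^{-1/2}\widehat X\rho^{-1/2}\|\le2^{1-s}(1+k2^{\ell s/2})$, and Eq. (S6) gives
$$
I_{s,s}(\mathcal M_\vartheta)\le\frac{1-s+\log_2(1+k2^{\ell s/2})}{s}.
$$
Let $\mathcal M:=\mathcal M_\vartheta$ with $k=1/8$. Let $\mathcal M':=\mathcal M_{\pi/4-\vartheta}$, for which $k=2$. Choosing $s=6/\ell$ and $s=1$, respectively, yields
$$
I^\infty_{\rm doe}(\mathcal M)\le\ell/3-1,\qquad I^\infty_{\rm doe}(\mathcal M')\le I_\pm(\mathcal M')\le\ell/2+2. \tag{S16}
$$

*Joint use.* The two angles sum to $\pi/4$. The vector $|\chi\rangle:=\frac12(|00\rangle-|01\rangle-|10\rangle-|11\rangle)$ is therefore orthogonal to $|\psi\rangle|\psi'\rangle$. The four vectors $|\chi_{xy}\rangle:=(Z^x\otimes Z^y)|\chi\rangle$ form an orthonormal basis. So the tuple $U:=(|xy\rangle\langle\chi_{xy}|)_{x,y}$ satisfies $U^\dagger U=\mathbb 1$ and
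$$
\|U\|_1^2=4\langle\chi|\omega_0\otimes\omega_0'|\chi\rangle\le4\tau .
$$
By Proposition 1 and Lemma 2,
$$
I_\pm(\mathcal M)+I_\pm(\mathcal M')\ge I^\infty_{\rm doe}(\mathcal M\otimes\mathcal M')\ge\ell-2 .
$$
Together with Eq. (S16) and the additivity of $I_{\max}$, this proves the two displayed claims.

*The lower bound $I_{\rm doe}$.* The operator $\mathrm{diag}(\cos^2\vartheta,\sin^2\vartheta)-\cos\vartheta\sin\vartheta\,\mathbb 1$ lies below both $\omega_0$ and $\omega_1$. Its trace is $1-\sin2\vartheta>3/4$. Hence $I_{\rm doe}(\mathcal M)<1$ for every $\ell$.

At $\tau=0$, the two outputs are distinct pure states, so $\Pi=0$. Lemma 3 then gives a tuple on some fixed number $r$ of copies with $U^\dagger U=\mathbb 1$ and zero cost. For $\tau>0$, the same tuple has cost $O(\tau)$. Therefore $I^\infty_{\rm doe}(\mathcal M)\ge\ell/r-O(1)$, which diverges as $\ell\to\infty$. ∎
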